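# Effective Horizons: On What a Student Can Learn from Corrections It Cannot Imitate

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected distillation trains a language model on minimal corrections of its own failed attempts. Its premise is that a close correction teaches more than a gold solution. We determine when this is true, assuming only that the student's class contains *some* correct policy. The student need not be able to model the teacher or the verifier.

Suppose answers have $H$ steps, the student has $N$ policies and $W$ candidates per step, and a graph $G$ records which steps are checked against one another. We show that the optimal number of mistakes is $W^h\log N$, up to a factor $\log W$ and factors depending only on $H$, and we find the exponent $h$ exactly for every $G$. It is $H$ for verifier rewards and gold solutions, the max-leaf number plus one for minimal edits, and the treewidth plus one for the best weighting of edits. It is the clique number when the teacher returns the correct answer most likely under the student. For step-by-step chains, minimal edits give $h=3$ at any length, and each superfluous edit allowed adds $3$. For other simple tasks they are no better than gold solutions, while the likelihood projection gives $h=2$. Finally, with $R$ batches of minimal corrections, about $N^{1/R}$ corrections are necessary and sufficient on chains, so online refresh gives an exponential saving.

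## 1 Introduction

Post-training on hard problems needs supervision from outside the model, because the model's own attempts almost never earn a reward. A gold solution is one source. However, a small student may be able to solve a problem in its own way while being unable to reproduce the teacher's way.

Deshmukh et al. (2026) respond with *projected distillation*. They define the ideal target as the correct answer most likely under the student. They approximate it by asking a teacher, the *projector*, to edit a failed attempt as little as possible, and they recompute the edits as the student changes. Their experiments indicate that both minimality and refreshing matter.

Their analysis leaves the reasons open. Its bound contains the error of fitting the projector's tokens, which is not small when the student cannot imitate the projector. It also contains a drift term, proportional to the edit size, that does not decrease with training. The bound therefore does not show that the student ever becomes correct, or that gold solutions or static corrections must fail. Likelihood-based projection is left to future work.

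We settle these questions in a worst-case model with binary rewards. The starting point is that a minimal correction is informative through what it *removes*. Suppose each step is checked against the previous one, and the projector rewrites step 5 while keeping steps 4 and 6. Then no correct answer contains the student's steps 4, 5 and 6 together, since otherwise step 5 could have been kept. The student can use this fact without understanding the replacement. The number of steps such a fact must involve acts as an *effective horizon* (Tab. 1).

**Table 1: Effective horizon $h$.** Learning takes about $W^h\log N$ mistakes, so lower is better. Here $\ell$ is the max-leaf number, $\mathrm{tw}$ the treewidth and $\omega$ the clique number. The examples take $H\ge4$.

| Dependencies between steps | Reward and gold | Fewest edits | Best fixed edit weights | Most likely correct answer |
|---|---|---|---|---|
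| **Any graph $G$** | $H$ | $\ell(G)+1$ | $\mathrm{tw}(G)+1$ | $\omega(G)$ |
| None | $H$ | $1$ | $1$ | $1$ |
| On the previous step (path) | $H$ | $3$ | $2$ | $2$ |
| On the previous two steps | $H$ | $>H/2$ | $3$ | $3$ |
| All on the first step (star) | $H$ | $H$ | $2$ | $2$ |
| Square grid | $H$ | $\Theta(H)$ | $\sqrt H+1$ | $2$ |

**Our contributions.**

1. We find the effective horizon of minimal and approximately minimal edits for every dependency graph. It is governed by how far an edit exceeds the minimum, rather than by the edit's size (Sec. 4.1).
2. We show that treewidth is the exact limit for weighted edits (Sec. 4.2), and that the likelihood projection goes past it (Sec. 4.3). The minimal-edit surrogate can thus be exponentially worse than the target it approximates. A randomized instruction to a black-box projector closes the gap.
3. We determine the trade-off between refreshes and corrections up to polynomial factors (Sec. 4.4). We also bound the student's movement from its base and the effect of projector faults (Sec. 4.5).

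## 2 Related Work

**Learning with many correct answers.** Imitation guarantees are informative when the student can fit the expert (Ross et al., 2011; Foster et al., 2024; Sriraman et al., 2026). Joshi et al. (2025) assume instead that the *verifier* lies in a small class. Pour et al. (2026) and Hanneke et al. (2026) characterize online and PAC learning for such classes. We make neither assumption. Raman et al. (2024) use the same realizability assumption as we do, but reveal the whole set of correct answers. An example of Pour et al. uses an extra random correct label to make a demonstration uninformative. Our lower bounds build on that idea, with the added requirement that the uninformative answer be the *nearest* one.

**Closest work.** Beyond Deshmukh et al. (2026), minimal corrections are used empirically in static form by Lin and Han (2026) and online by Yakovleva et al. (2026). Nearest-example oracles are analyzed by Becerra-Bonache et al. (2008) and Mansouri et al. (2025), whose goal is to identify one concept from a known class. Bei et al. (2013) and Bessiere et al. (2013) query one hidden constraint system, through violations and partial assignments respectively. In our setting every problem brings new constraints, and only the policy carries over. Coactive learning (Shivaswamy and Joachims, 2015) learns from improvements but assumes a utility that the learner can represent.

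Several of our tools are classical. Elimination follows halving and weighted majority (Littlestone and Warmuth, 1994; Auer and Long, 1999). The certificate used for the treewidth upper bound is the graph-based nogood of constraint solving (Dechter, 1990). The refresh lower bound uses a partition revealed one layer at a time, in the style of Karp et al. (1988). To our knowledge, the characterizations and separations below are new.

## 3 Learning from Projections

**Setup.** An *answer* is a sequence $y\in\Sigma^H$ of steps. A step is an arbitrary string, such as a line of a proof, so we identify $\Sigma$ with $\mathbb N$. We write $y_X$ for the restriction of $y$ to $X\subseteq[H]$. A *task* assigns each problem $x$ a set $\mathcal C(x)$ of correct answers.

A *constraint with scope* $Q$ is any condition on $y_Q$. A task has *arity $k$* if every $\mathcal C(x)$ is defined by constraints with scopes of size at most $k$. For a graph $G$ on $[H]$, a task is *$G$-local* if the scopes are cliques of $G$. Every task is local for the complete graph. The learner knows $G$ or $k$, but the constraints are unknown and may differ arbitrarily between problems.

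The student has a class $\Pi$ of at most $N$ policies, each mapping problems to answers. For each problem $x$ and position $i$, the candidate set $\Sigma_i(x)=\{\pi(x)_i:\pi\in\Pi\}$ has at most $W$ elements. We assume that
$$\Pi^\star=\{\pi\in\Pi:\ \pi(x)\in\mathcal C(x)\text{ for all }x\}\neq\emptyset .$$

**Projection.** The task and a sequence of problems are fixed in advance. In each round the learner sees $x$, submits an attempt $y$, and is told whether it is correct. A wrong attempt is a *mistake*, and the projector then returns some $y^+\in\mathcal C(x)$. Let $E(y,u)=\{i:y_i\ne u_i\}$. We consider four kinds of projector, each free to return any answer that meets its specification.

- A *gold* projector returns a correct answer that does not depend on $y$.
- An *$r$-minimal* projector guarantees $|E(y,y^+)|\le r+\min_{u\in\mathcal C(x)}|E(y,u)|$. We call $r$ the *slack*. Minimal editing is $r=0$.
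- A *$w$-minimal* projector minimizes $\sum_{i\in E(y,y^+)}w_i$, for known positive weights $w$.
- A *likelihood* projector maximizes $p(y^+)$, where $p$ is the student's current answer distribution, submitted with $y$. This is Definition 1 of Deshmukh et al. (2026).

Fix a family of tasks and a kind of projector. Let $M(W,N)$ be the smallest number such that, for every class as above, some learner makes at most $M(W,N)$ mistakes in expectation against every task, problem sequence and projector. Learners may be randomized and may submit any answer.

**Definition 1 (Effective horizon).** The *effective horizon* is $h\in[H]$ if, for all $W,N\ge2$ and with $B=\binom Hh$,
$$\frac14\left\lfloor\frac{W^h}{8B}\right\rfloor\left\lfloor\frac{\ln N}{H\ln W}\right\rfloor\;\le\;M(W,N)\;\le\;2B^2\,W^h\ln N. \tag{1}$$

Taking $N=W^H$ and $W\to\infty$ shows that $h$ is unique. It also shows that, over a family of graphs, the number of mistakes is polynomial in $(H,W,\ln N)$ if and only if the effective horizons are bounded.

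**Learning from a projection.** Call $X\subseteq[H]$ a *certificate* for $(x,y)$ if every $\pi\in\Pi$ with $\pi(x)_X=y_X$ is wrong on $x$. Our student is a distribution over $\Pi$, initialized at a base distribution $\mu$. Each round has three parts.

1. Submit a *typical* answer $y=\pi(x)$: one for which any $h$ of its steps have joint probability at least $1/(2BW^h)$ under the current student. At least half of the student's own samples qualify.
2. Use the correction to find a certificate $X$ with $|X|\le h$, if possible.
3. Remove the policies with $\pi(x)_X=y_X$ and renormalize.

The update uses only the positions that were edited, and never the inserted text.

## 4 Results

All proofs are in Appendix A. For $S\subseteq[H]$, let $\partial S$ be the set of vertices outside $S$ with a neighbor in $S$. The *components* of $S$ are those of the subgraph it induces.

### 4.1 RQ1: How minimal does an edit have to be?

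Call a nonempty set $S$ *$r$-critical* if removing any one of its components leaves at most $r$ vertices. Define
$$\kappa_r(G)=\max_{S\ r\text{-critical}}\Big(|\partial S|+\min\{|S|,\,r+1\}\Big).$$

**Theorem 1 (Counting edits).** *On $G$-local tasks, $r$-minimal projectors have effective horizon $\kappa_r(G)$, for every $G$ and every integer $r\ge0$. The verifier, alone or with a gold projector, has effective horizon $H$.*

The $0$-critical sets are the connected ones. So minimal editing has effective horizon $\ell(G)+1$, where
$$\ell(G)=\max\{|\partial S|:\ S\text{ nonempty and connected}\}.$$
For connected $G$ with $H\ge3$, this is the largest number of leaves in a spanning tree. For the path,
$$\kappa_r=\min\{H,\ 3r+3\}. \tag{2}$$

Equation (2) makes the continuum between close and distant targets exact. On chains, minimal edits reduce the cost of learning from $W^H$ to $W^3$. Each unit of slack multiplies it by $W^3$, until corrections are worth no more than gold solutions.

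Edit size itself does not decide the outcome. The upper bound for paths holds even when most steps must be rewritten. The lower bound of order $W^H$ for stars uses corrections that change a single step.

### 4.2 RQ2: Is there a better way to measure an edit?

Fix an ordering $\prec$ of $[H]$. Let $S_v$ be the component containing $v$ in the set consisting of $v$ and all later positions. The *induced width* of the ordering is $\mathrm{wd}(\prec)=\max_v|\partial S_v|$. A standard characterization of treewidth is $\mathrm{tw}(G)=\min_\prec\mathrm{wd}(\prec)$ (see Bodlaender et al., 2012).

**Theorem 2 (Weighting edits).** *Consider $G$-local tasks.*

*(a) Let $\prec$ order the positions by nonincreasing weight. For $w$-minimal projectors, the lower bound in (1) holds with $h=\mathrm{wd}(\prec)+1$. If each weight exceeds the sum of all later weights, this is the effective horizon. Hence the best fixed weights give exactly $\mathrm{tw}(G)+1$.*

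*(b) Suppose that in each round the learner may choose an arbitrary cost $c:2^{[H]}\to\mathbb R$, and the projector minimizes $c(E(y,y^+))$. For deterministic learners, the lower bound in (1) still holds with $h=\mathrm{tw}(G)+1$.*

For example, let each step depend on the previous two. The even positions form a connected set adjacent to all the odd ones, so counting edits gives $h>H/2$. The weights $w_i=2^{-i}$, which make the projector keep the longest possible prefix, give $h=3$.

### 4.3 RQ3: Is the minimal edit a good surrogate for the likelihood projection?

**Theorem 3 (Likelihood projection).** *Likelihood projectors have effective horizon $k$ on tasks of arity $k\le H$, and $\omega(G)$ on $G$-local tasks. The same holds for $w$-minimal projectors if the learner may draw new weights in each round.*

The learner *pins* $k$ random steps of its attempt by being certain of them. A black-box projector can be given the same instruction in words: keep these $k$ steps if any correct answer does. By Theorem 2(b), an edit-based projector cannot get below the treewidth bound without such randomization.

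The lower bounds of Theorems 1 and 2 use only constraints on one or two steps. Applying them to the complete graph gives the largest separation.

**Corollary 1.** *On tasks of arity $2$, minimal editing has effective horizon $H$ under every fixed weighting, while the likelihood projection has effective horizon $2$.*

Theorem 3 also covers proofs in which each line follows from two cited earlier lines, under inference rules that are unknown and depend on the problem. Such tasks have arity $3$, so $O(H^6W^3\ln N)$ mistakes suffice.

### 4.4 RQ4: How often must the corrections be refreshed?

Now let problems be drawn independently from a distribution $\rho$, and let the projector be a fixed $0$-minimal function of $(x,y)$. An *$(R,n)$-learner* works in $R$ batches. In each batch it attempts $n$ newly drawn problems and only then receives the feedback. It finally outputs a possibly randomized policy, whose *error* is its probability of being wrong on a new draw from $\rho$. A static pool is the case $R=1$.

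**Theorem 4 (Refreshing).**

*(a) Let $h=\ell(G)+1$ and $\varepsilon\in(0,1)$. On $G$-local tasks, some $(R,n)$-learner has expected error at most $3\varepsilon$ with*
$$n=\Big\lceil 4\tbinom Hh W^h\,\varepsilon^{-3}\,N^{1/R}\ln(RN/\varepsilon)\Big\rceil .$$

*(b) There is an absolute constant $c>0$ with the following property. For all integers $R\ge1$ and $K\ge2$, there is a class with $N=2K^R$, $W=O(R^2)$ and $H=O(R^5\ln N)$ such that every $(R,n)$-learner with $n\le cK/R^7$ has expected error at least $1/4$ for some path-local task, distribution and projector.*

For fixed $R$, the class in (b) needs $2^{\Omega(H)}$ attempts, whatever loss is applied to their corrections. With online refresh, the same class is learned with polynomially many mistakes in $H$. In the worst case on chains, polynomial batch size requires $\Omega(\ln N/\ln\ln N)$ batches, and by (a) that many suffice.

### 4.5 RQ5: How far does the student move, and what if the projector errs?

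Divergence from the base model is an empirical predictor of forgetting (Shenfeld et al., 2025). Suppose $\mu(\Pi^\star)>0$, and let $d=\ln(1/\mu(\Pi^\star))$. This is the least value of $\mathrm{KL}(\nu\|\mu)$ over all students $\nu$ supported on $\Pi^\star$.

**Proposition 1.**

*(a) The upper bounds of Theorems 1–3 hold with $d$ in place of $\ln N$. Throughout training, the student $\mu_t$ satisfies $\mathrm{KL}(\mu_t\|\mu)\le d$.*

*(b) In the upper bounds of Theorems 1 and 2(a), drop the assumption $\Pi^\star\ne\emptyset$. Suppose there are at most $L$ rounds in which a policy $\pi$ is wrong or the correction is less minimal than promised. If weights are halved instead of removed, the learner makes at most $4BW^h\big(\ln(1/\mu(\pi))+L\big)$ mistakes.*

## 5 Conclusion

Close corrections can teach a student that has no model of its teacher or its verifier, and they can do so exponentially faster than rewards and gold solutions. The gain depends on how closeness is measured. Counting edits, weighting edits and maximizing likelihood lead respectively to the max-leaf number, the treewidth and the clique number of the task. Minimal edits must also be refreshed for the gain to appear.

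**Limitations and future work.** Steps are aligned by position: an edit may change the length of a step but not the number of steps. The bounds are useful when $W$ is moderate, and their dependence on $H$ is not optimized. Our learner enumerates $\Pi$, and we do not analyze gradient training on a preference loss. Theorem 3 uses a student distribution designed for the purpose, and makes no claim about projection under an arbitrary pretrained model. We do not know the effective horizon of the likelihood projection for deterministic learners.

## A Theoretical analysis

Throughout, $B=\binom Hh$ and $D=BW^h$.

### A.1 Correct answers can be spliced

**Lemma 1 (Splicing).** *Let $\mathcal C$ be $G$-local, and let $z,u\in\mathcal C$ agree on $\partial S$. Then the answer equal to $z$ on $S$ and to $u$ elsewhere lies in $\mathcal C$.*

*Proof.* A clique that meets $S$ lies in $S\cup\partial S$, where the new answer equals $z$. On every other clique it equals $u$. So it satisfies every constraint. ∎

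### A.2 Short certificates bound the number of mistakes

**Lemma 2 (Elimination).** *Suppose that, conditionally on the past and on a wrong attempt, the learner of Sec. 3 obtains a certificate of size at most $h$ with probability at least $\gamma$. Then it makes at most $2Dd/\gamma$ mistakes in expectation.*

*Proof.* Fix a round. A *pattern* is a set of $h$ positions together with a candidate step at each, so there are at most $D$ patterns. Call a pattern *light* if the current student produces it with probability less than $1/(2D)$. The policies whose answer contains a light pattern have total probability at most $1/2$. All others give typical answers.

Let $y$ be typical, and let $X$ be a certificate with $|X|\le h$. Extending $X$ to $h$ positions shows that the removed policies carry at least a $1/(2D)$ fraction of the remaining mass. No member of $\Pi^\star$ is removed. After $m$ certificates we therefore have $\mu(\Pi^\star)\le e^{-m/(2D)}$, so $m\le2Dd$. The expected number of certificates is at least $\gamma$ times the expected number of mistakes. ∎

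For uniform $\mu$ we have $d\le\ln N$. So the upper bound in (1) follows whenever $\gamma\ge1/B$.

### A.3 Decoy corrections hide the correct policy

A *decoy scheme* consists of a random seed $\xi$, a correct set $\mathcal C(z,\xi)\ni z$ for each $z\in[W]^H$, and a *decoy rule*. The rule computes a verdict and, after a negative verdict, a correction. It may use the learner's submission and $\xi$, but not $z$. Its feedback is *legal* if the verdict is true for $\mathcal C(z,\xi)$ and the correction meets the projector's specification.

**Lemma 3 (Decoys).** *Suppose that for every fixed submission, with $z$ uniform and independent of $\xi$:*

*(i) the rule declares the attempt wrong with probability at least $1/2$;*

*(ii) its feedback is illegal with probability at most $2BW^{-h}$.*

*Then the lower bound in (1) holds. Against deterministic learners, the correct set may also depend on the submission.*

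*Proof.* Let $J=\lfloor\ln N/(H\ln W)\rfloor$ and $T=\lfloor W^h/(8B)\rfloor$. The problems are the pairs $(j,t)\in[J]\times[T]$, presented once each in lexicographic order. For each tuple $(z^1,\dots,z^J)\in([W]^H)^J$, the class contains the policy that answers $z^j$ on every problem $(j,t)$. There are $W^{HJ}\le N$ policies.

Draw a uniform tuple and independent seeds $\xi_{j,t}$. Give problem $(j,t)$ the correct set $\mathcal C(z^j,\xi_{j,t})$. The learner receives the decoy feedback when it is legal, and some fixed legal feedback otherwise.

Fix a phase $j$ and condition on the earlier phases, which are independent of $z^j$. Consider an imagined run of phase $j$ in which the learner always receives the decoy feedback. In that run, its $t$-th submission is independent of $(z^j,\xi_{j,t})$. By (ii), some feedback in the imagined phase is illegal with probability at most $2BTW^{-h}\le1/4$. Outside this event the real and imagined runs coincide.

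By (i), each real round is therefore a mistake with probability at least $1/2-1/4$. The expected total is at least $JT/4$, and some fixed tuple and seeds attain this value.

For a deterministic learner, the tuple and seeds determine the whole run. Since no problem repeats, correct sets chosen during that run still define a task that can be fixed in advance. ∎

We use one scheme for both Theorem 1 and Theorem 2(a). Fix a nonempty $S\subseteq[H]$. The seed is a step $s$, uniform on a set of $HW^H$ steps outside $[W]$. Define $\mathcal C_S(z,s)$ by the constraints
$$u_i\in\{z_i,s\}\quad(i\in S),\qquad u_i=z_i\ \Rightarrow\ u_j=z_j\quad(i\in S,\ ij\text{ an edge of }G). \tag{3}$$
This set is $G$-local and contains $z$. On each component of $S$, a correct answer either equals $s$ throughout, or equals $z$ on that component and on all its neighbors.

The decoy rule declares $y$ wrong and overwrites $S$ with $s$, which always produces a correct answer. Condition (i) is immediate.

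Call $y$ *uninformed* if it does not contain $s$ and agrees with $z$ in fewer than $h$ positions. A fixed $y$ fails to be uninformed with probability at most $W^{-H}+BW^{-h}\le2BW^{-h}$. To prove (ii), it thus suffices to show that the feedback is legal for uninformed attempts.

### A.4 The cost of counting edits

*Proof of Theorem 1.* **Upper bound.** Let $y$ be wrong, $E=E(y,y^+)$, and $a=\min\{|E|,r+1\}\ge1$. Let $S$ be an inclusion-minimal union of components of $E$ with $|S|\ge a$. Removing a component leaves at most $a-1\le r$ vertices, so $S$ is $r$-critical. Choose $A\subseteq S$ with $|A|=a$, and put $X=A\cup\partial S$. Then $|X|\le\kappa_r(G)$.

We claim that $X$ is a certificate. Suppose a correct answer $z$ has $z_X=y_X$. Since $S$ is a union of components of $E$, no position of $\partial S$ was edited. Hence $z=y=y^+$ on $\partial S$.

By Lemma 1, the answer $u$ equal to $z$ on $S$ and to $y^+$ elsewhere is correct. It satisfies $E(y,u)\subseteq E\setminus A$. If $a=|E|$, then $u=y$, although $y$ is wrong. Otherwise $|E(y,u)|\le|E|-r-1$, contradicting $r$-minimality. This proves the claim, and Lemma 2 applies with $\gamma=1$.

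**Lower bound.** Let $S$ attain $h=\kappa_r(G)$, and use scheme (3). Let $y$ be uninformed and let $u\in\mathcal C_S(z,s)$. Write $S'$ for the union of the components of $S$ on which $u=z$.

- If $S'\ne S$, criticality gives $|S'|\le r$. On $S\setminus S'$ the answer $u$ equals $s$ and so differs from $y$. Thus $|E(y,u)|\ge\max\{1,|S|-r\}$.
- If $S'=S$, then $u=z$ on $S\cup\partial S$. Thus
$$|E(y,u)|\ge|S|+|\partial S|-(h-1)=\max\{1,|S|-r\}.$$

So $y$ is wrong, and the decoy correction, which makes $|S|$ edits, is $r$-minimal. Lemma 3 applies.

**Rewards and gold solutions.** The set $X=[H]$ is a certificate after any mistake, which gives the upper bound with $h=H$. For the lower bound, use (3) with $S=[H]$ and $h=H$. The only correct answer without $s$ is $z$, so every uninformed attempt is wrong. The correction $(s,\dots,s)$ is always correct and does not depend on the attempt, so it serves as a gold solution. Withholding it cannot help the learner. ∎

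**The two special cases.** For (2), an $r$-critical set has at most $r+1$ components. On a path each component has at most two neighbors, so $\kappa_r\le3r+3$. Also $\kappa_r\le H$ always. Conversely, the first $\min\{H,3r+3\}$ positions lie in $S\cup\partial S$ for some $S$ with at most $r+1$ vertices, and every such set is $r$-critical.

For the max-leaf identity, let $G$ be connected with $H\ge3$. The internal vertices of a spanning tree form a connected set whose boundary is the set of leaves. Conversely, given a connected $S$, attach $\partial S$ as leaves to a spanning tree of $S$. Extending this to a spanning tree of $G$, one vertex at a time, never lowers the number of leaves.

### A.5 Treewidth is the limit for edit costs

*Proof of Theorem 2(a).* Every vertex of $\partial S_v$ precedes $v$, since otherwise it would belong to $S_v$.

**Upper bound.** Let $v$ be the first edited position under $\prec$, and put $X=\{v\}\cup\partial S_v$. Suppose a correct $z$ has $z_X=y_X$. The positions of $\partial S_v$ are unedited, so Lemma 1 lets us splice $z$ into $y^+$ on $S_v$. The result is correct and differs from $y$ only at positions later than $v$. Its cost is less than $w_v$, while $y^+$ costs at least $w_v$. This is a contradiction, so $X$ is a certificate. Lemma 2 applies with $\gamma=1$.

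**Lower bound.** Choose $S=S_v$ with $|\partial S|=h-1$, and use (3). Write $w(A)=\sum_{i\in A}w_i$, and let $y$ be uninformed. Since $S$ is connected, there are two kinds of correct answer.

Those equal to $s$ on $S$ cost at least $w(S)$. The others equal $z$ on $S\cup\partial S$, so they agree with $y$ in at most $|\partial S|$ of these positions. Every position of $\partial S$ is at least as heavy as every position of $S$. The agreeing positions therefore weigh at most $w(\partial S)$, and the cost is again at least $w(S)$.

So $y$ is wrong, and the decoy correction, of cost $w(S)$, is $w$-minimal. Lemma 3 applies. ∎

Part (b) uses the duality theorem of Seymour and Thomas (1993). It states that every graph $G$ has a family $\mathcal F$ of nonempty connected vertex sets, called a *bramble*, with two properties. The union of any two members is connected. Every set of at most $\mathrm{tw}(G)$ vertices is disjoint from some member.

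*Proof of Theorem 2(b).* Let $h=\mathrm{tw}(G)+1$, and let the learner submit $(y,c)$. Let $E$ minimize $c$ among the sets that contain a member of $\mathcal F$, say $F\subseteq E$. The decoy rule declares $y$ wrong. It forms $y^+$ by overwriting $E$ with a step $s$ that lies outside $[W]$ and does not occur in $y$.

Define the correct set by
$$u_i\in\{z_i,y_i^+\}\ \text{ for all }i,\qquad (u_i,u_j)\in\{(z_i,z_j),\,(y_i^+,y_j^+)\}\ \text{ for all edges }ij.$$
It is $G$-local and contains both $z$ and $y^+$.

With probability at least $1-BW^{-h}$, the answers $y$ and $z$ agree in at most $\mathrm{tw}(G)$ positions. In that case some $F'\in\mathcal F$ avoids all these positions. Then $z_i\ne y_i^+$ throughout $F\cup F'$: on $E$ we have $y_i^+=s$, and on $F'\setminus E$ we have $y_i^+=y_i\ne z_i$.

Since $F\cup F'$ is connected, every correct $u$ equals $y^+$ on all of it or equals $z$ on all of it. In the first case $E(y,u)\supseteq F$, and in the second $E(y,u)\supseteq F'$. Either way, $u\ne y$ and $c(E(y,u))\ge c(E)$. The feedback is thus legal, and the deterministic form of Lemma 3 applies. ∎

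### A.6 Pinning random steps attains the arity

*Proof of Theorem 3.* For $G$-local tasks put $k=\omega(G)$, so that they have arity $k$. Let $h=k$.

**Upper bound.** After choosing a typical $y$, draw a uniform $k$-subset $Q\subseteq[H]$. Fix any $\eta\in(0,1)$, and submit the product distribution $p$ with marginals
$$p_i=\delta_{y_i}\quad(i\in Q),\qquad p_i=(1-\eta)\,\delta_{y_i}+\eta\,\mathrm{Unif}(\Sigma_i(x))\quad(i\notin Q).$$
The attempt $y$ is the unique mode of $p$.

Suppose $y_Q^+\ne y_Q$. Then $p(y^+)=0$, so every correct answer has likelihood zero. Every policy's answer that agrees with $y$ on $Q$ has positive likelihood and is therefore wrong. So $Q$ is a certificate.

A wrong $y$ violates some constraint. Its scope lies in a $k$-set $Q_0$ that depends only on $\mathcal C(x)$ and $y$. With probability $1/B$ we have $Q=Q_0$, which forces $y_Q^+\ne y_Q$. Lemma 2 applies with $\gamma=1/B$.

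For edit weights, use $w_i=H$ on $Q$ and $w_i=1$ elsewhere. Any answer that keeps $y_Q$ costs less than any answer that changes it. So an edit inside $Q$ again shows that $Q$ is a certificate.

**Lower bound.** Fix a set $Q$ of size $k$, taken to be a clique in the $G$-local case. The seed is a set $Z\subseteq[W]^Q$ containing each element independently with probability $1/2$. Let
$$\mathcal C(z,Z)=\{u:\ u_Q\in Z\cup\{z_Q\}\}.$$

Given a submission $(y,p)$, let $u^a$ be a most likely answer with $u_Q=a$. List $[W]^Q$ as $a_1,a_2,\dots$ in order of nonincreasing $p(u^a)$. The decoy rule accepts $y$ if $y_Q\in Z$. Otherwise it rejects and returns $u^{a_i}$ for the first $a_i\in Z$, or an arbitrary answer if $Z$ is empty. Condition (i) holds.

The feedback can be illegal only if $z_Q=y_Q$, or if $z_Q=a_i$ for some $i$ with $a_1,\dots,a_i\notin Z$. The probability of this is at most
$$W^{-k}\Big(1+\sum_{i\ge1}2^{-i}\Big)\le2W^{-k}.$$
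Lemma 3 applies. For weights chosen by the learner, the same argument works with answers ranked by edit cost. ∎

*Proof of Corollary 1.* Every ordering of the complete graph has induced width $H-1$, and the constraints (3) have arity $2$. So the lower bound of Theorem 2(a) holds with $h=H$ on tasks of arity $2$. The certificate $X=[H]$ gives the matching upper bound. The second claim is Theorem 3. ∎

### A.7 Each refresh reveals one layer

*Proof of Theorem 4(a).* Let $\Pi_0=\Pi$. In batch $j$, answer each problem with an independent uniform policy from $\Pi_{j-1}$. Apply all the resulting certificates from A.4 to obtain $\Pi_j$. Since $|\Pi_R|\ge1$, some $j$ has $|\Pi_j|\ge N^{-1/R}|\Pi_{j-1}|$. Output the uniform distribution on the first such $\Pi_j$.

Call a policy *bad* if its error exceeds $\varepsilon$, and let $\beta=\varepsilon N^{-1/R}$. Within a batch $j$, reveal the samples and apply their certificates one at a time. Let $\Phi$ be the set of bad policies of $\Pi_{j-1}$ not yet removed.

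Suppose $|\Phi|>\beta|\Pi_{j-1}|$. The next sampled policy lies in $\Phi$ with probability more than $\beta$, and is then uniform on $\Phi$. Given this, its answer is wrong with probability more than $\varepsilon$. With probability at most $\varepsilon/2$, its answer contains a pattern shared by less than an $\varepsilon/(2D)$ fraction of $\Phi$.

So with probability at least $\beta\varepsilon/2$, at least an $\varepsilon/(2D)$ fraction of $\Phi$ is removed. Each sample thus multiplies the expectation of $|\Phi|\cdot\mathbf 1\{|\Phi|>\beta|\Pi_{j-1}|\}$ by at most $1-\beta\varepsilon^2/(4D)$. At the end of the batch,
$$\Pr\big[\,|\Phi|>\beta|\Pi_{j-1}|\,\big]\le Ne^{-n\beta\varepsilon^2/(4D)}\le\varepsilon/R .$$

With probability at least $1-\varepsilon$, this event occurs in no batch. Then at most an $\varepsilon$ fraction of the output set is bad, and the output has error at most $2\varepsilon$. The expected error is at most $3\varepsilon$. ∎

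*Proof of Theorem 4(b).* Set
$$a_j=R+2-j\ \ (1\le j\le R+1),\qquad W=2+\sum_{j=1}^Ra_j,\qquad \tau=\frac1{4(R+1)W^2},$$
$$q=\lceil\tau^{-1}\ln(2NK)\rceil,\qquad H=q+1,\qquad L=\lceil\tau^{-1}(2+\ln(W+1))\rceil .$$
Then $W=O(R^2)$, $H=O(R^5\ln N)$ and $L=O(R^6)$.

**The class.** Take a rooted tree in which nodes of depth less than $R$ have $K$ children and nodes of depth $R$ have two. It has $N$ leaves and at most $2N$ nodes. Independently for each position $i\in\{2,\dots,H\}$, assign sets $A_i(v)$ to the nodes as follows.

- The root receives $\Sigma\setminus[W]$.
- A node of depth $j\in[R]$ receives a uniform $a_j$-subset of the elements of $[W]$ unused by its ancestors. Given the ancestors' sets, different subtrees are generated independently.
- The two leaves under a node of depth $R$ receive the two remaining elements, one each, in random order.

Each leaf defines a constant policy. Its first step is $1$, and its $i$-th step is the leaf's element at position $i$.

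**An attempt exposes few children.** Define the *score* $\sigma(y,v)=|\{i\ge2:y_i\in A_i(v)\}|$. Say that $y$ *exposes* a node $v$ if some proper descendant of $v$ scores at least as much as $v$ and every ancestor of $v$. We claim that the sets can be chosen so that every $y$ exposes fewer than $L$ children of every node of depth less than $R$.

Fix $y$ and a node $u$ of depth $j-1<R$. Condition on the sets of the $j$ nodes from the root to $u$. Let $I$ be the set of positions $i\ge2$ at which $y_i$ lies in none of these sets. Every node below $u$ scores at most $|I|$.

If $|I|<q/(j+1)$, one of those $j$ nodes scores more than $q/(j+1)$, and no child of $u$ is exposed.

Otherwise $|I|\ge q/(R+1)$. Let $v$ be a child of $u$, and let $v'$ be a descendant of $v$ of depth $j'>j$. By symmetry, $A_i(v)$ and $A_i(v')$ are each uniform among the subsets of the remaining elements, of sizes $a_j$ and $a_{j'}\le a_j-1$ respectively. So $\sigma(y,v)-\sigma(y,v')$ is a sum of $|I|$ independent terms in $[-1,1]$, each with mean at least $1/W$. Hoeffding's inequality gives
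$$\Pr[\sigma(y,v')\ge\sigma(y,v)]\le e^{-|I|/(2W^2)}\le e^{-2\tau q}.$$

Each child of $u$ is therefore exposed with probability at most $2Ne^{-2\tau q}$, independently of the other children. At least $L$ of them are exposed with probability at most
$$(2NKe^{-2\tau q})^L\le e^{-\tau qL}\le e^{-2q}(W+1)^{-q}.$$
There are at most $N\le e^q$ choices of $u$. Steps outside $[W]$ all score alike, so there are $(W+1)^q$ relevant choices of $y$. A union bound proves the claim. Fix such sets.

**The task.** Draw a uniform root-to-leaf path $v_0,\dots,v_{R+1}$. Let $\rho$ be uniform on $16Rn$ problems. Give each problem an independent step $s$, uniform on $16$ values outside $[W]$. Its correct set is the union of the boxes
$$P_j=\{s\}\times\prod_{i\ge2}A_i(v_j)\quad(0\le j\le R),\qquad P_{R+1}=\{1\}\times\prod_{i\ge2}A_i(v_{R+1}).$$
The box $P_{R+1}$ consists of the answer of the leaf's policy, so $\Pi^\star\ne\emptyset$.

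At each position $i\ge2$, the boxes use disjoint sets of steps. An answer is therefore correct exactly when each pair of consecutive steps belongs to a common box, so the task is path-local.

The projector selects the nearest box, breaking ties toward the smaller index. It replaces each step that lies outside this box by the least step the box allows at that position.

Suppose $y$ does not expose $v_j$, where $j\in[R]$. Then one of $v_0,\dots,v_j$ outscores each of $v_{j+1},\dots,v_{R+1}$ by at least one. The first position contributes at most one to any distance, so the selected box has index at most $j$. Both the verdict and the correction are then the same as for the correct set $P_0\cup\dots\cup P_j$.

**The bound.** Consider an imagined run in which batch $j$ receives the feedback for $P_0\cup\dots\cup P_j$. Given $v_{j-1}$, the attempts of batch $j$ are independent of $v_j$, which is uniform among $K$ children. They expose it with probability at most $nL/K$.

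Choose $c$ so that $n\le cK/R^7$ implies $n\le K/(8RL)$. Then the real and imagined runs coincide with probability at least $7/8$.

In the imagined run, the output is independent of which child of $v_R$ is $v_{R+1}$. Its answer on a new problem thus lies in $P_{R+1}$ with probability at most $1/2$. To lie in any other box, the answer must begin with that problem's $s$. The problem appeared in training with probability at most $1/16$, and otherwise $s$ is guessed with probability at most $1/16$.

The expected error in the real run is therefore at least $1-\frac12-\frac18-\frac18=\frac14$. Some fixed path and choice of the steps $s$ attain this value. ∎

### A.8 Retention and faults

*Proof of Proposition 1.* (a) The mistake bound is Lemma 2. At every time, $\mu_t$ is $\mu$ conditioned on a set $\Pi_t\supseteq\Pi^\star$. Hence $\mathrm{KL}(\mu_t\|\mu)=\ln(1/\mu(\Pi_t))\le d$. For any $\nu$ supported on $\Pi^\star$,
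$$\mathrm{KL}(\nu\|\mu)=d+\mathrm{KL}\big(\nu\,\|\,\mu(\cdot\mid\Pi^\star)\big)\ge d,$$
which justifies the description of $d$.

(b) The sets $X$ in A.4 and A.5 are computed from the edited positions alone. They have size at most $h$ whether or not the correction is minimal. So every mistake multiplies the total unnormalized weight by at most $1-1/(4D)$.

Outside the $L$ exceptional rounds, $X$ is a certificate and $\pi$ is correct, so $\pi$ keeps its weight. After $m$ mistakes, $\mu(\pi)2^{-L}\le e^{-m/(4D)}$, which gives the bound. ∎

### A.9 Scope of the analysis

**Remark 1 (Relation to the edit-size bound).** Our lower bounds do not conflict with Theorem 1 of Deshmukh et al. (2026). The decoy step $s$ cannot be predicted on a new problem, so their fitting error does not vanish on these tasks. Our upper bounds contain no fitting term because the student never fits the inserted text.

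**Remark 2 (Re-prompting a problem).** The lower bounds for minimal and $w$-minimal edits use a connected $S$ in (3). Suppose the learner repeats a problem and so knows $s$. Modify the decoy rule to accept attempts equal to $s$ on $S$. Knowing $s$ only lowers the cost of the decoy correction, so the feedback stays legal for every attempt that agrees with $z$ in fewer than $h$ positions. Repeated calls therefore do not reveal $z$ any sooner.

**Remark 3 (Ties).** The upper bounds hold for every way of breaking ties. The lower bounds choose how ties are broken, as the worst-case definition of $M(W,N)$ permits. A projector with a known, favorable tie-breaking rule may do better.
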